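\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LG}{\mathcal{L}_{\overline G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\begin{center}
{\Large The exploration measure removes boundary bias\\[2pt] in inverse source problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive RKHS regularization of Fredholm equations takes place in an $L^2$ space weighted by the exploration measure. Its theory fixes this weight and compares penalties. We ask what the weight itself contributes, and we answer for the Green kernel of an arbitrary bounded open set $\Omega\subset\R^d$, whose exploration density is the torsion function $u$. The weight removes the boundary condition from the RKHS, which then contains all of $H^2(\Omega)$. It preserves the spectral decay $n^{-4/d}$ if and only if $\int_\Omega u^{-d/4}<\infty$, and the same condition is necessary and sufficient for the regularized estimators to attain the minimax rate over $H^2(\Omega)$. The condition holds for smooth domains with $d\le3$ and for planar Jordan domains of finite boundary length, and it never holds when $d\ge4$. On smooth domains with $d\le 3$, every unweighted monotone spectral filter is slower than the RKHS estimator by a power of the noise level, in both the weighted and the unweighted norm, unless the source vanishes on the boundary.
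\end{abstract}

\section{Introduction}

We study the recovery of a source from a noisy observation of its potential. Let $\Omega\subset\R^d$ be a nonempty bounded open set and let $K$ be its Dirichlet Green function. The data are
\begin{equation}\label{eq:model}
y(t)=\int_\Omega K(t,s)\phi(s)\,ds+\sigma\dot W(t)=:L_K\phi(t)+\sigma\dot W(t),
\end{equation}
where $\dot W$ is white noise on $L^2(\Omega)$. This is a Fredholm equation of the first kind with $L_K=(-\Delta)^{-1}$. For $\Omega=(0,1)$ the kernel is $\min(t,s)-ts$, and the task is to differentiate noisy data twice.

For a general continuous kernel, Lu and Ou \cite{LuOu}, building on \cite{LLA}, pose such equations in $L^2_\rho$, where $\rho$ is the \emph{exploration measure}
\begin{equation}\label{eq:rho}
\rho(ds)=Z^{-1}u(s)\,ds,\qquad u(s)=\int_\Omega|K(t,s)|\,dt,\qquad Z=\int_\Omega u .
\end{equation}
Their operator of inversion $\LG$ is the normal operator of $L_K:L^2_\rho\to L^2$, and their adaptive RKHS is $H_G=\LG^{1/2}(L^2_\rho)$. They compare Tikhonov regularization in the norms of $H_G$ and $L^2_\rho$, and find equal rates with different constants.

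Both of these regularizers use $\rho$, so the comparison leaves a question open. \emph{Does the exploration measure itself improve the rate at which a given function is recovered, and what does it do to the spectrum?} The question is delicate when $u$ is not bounded below, since the weighted and unweighted norms are then inequivalent. The Green kernel is a basic example. Here $u$ is the torsion function,
\[
-\Delta u=1\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega),
\]
and the formula for $u$ in \eqref{eq:rho} is also the definition of the localization landscape of Filoche and Mayboroda \cite{FM}. We show that the answer is governed by one number,
\begin{equation}\label{eq:I}
I=\int_\Omega u^{-d/4}\,dx\in(0,\infty].
\end{equation}

Several lines of work are close to ours. Lang and Lu \cite{LangLu21} compare weighted and unweighted spaces for mean-field equations and find the weighted one more accurate in experiments. The convergence theorems in \cite{LuOu,LangLu23,WLY} assume a decay law for the spectrum and a source condition in the eigenbasis. Both assumptions change with the weight, so these theorems do not compare weights. The loss of rate caused by boundary conditions hidden in a source condition is classical \cite{RR}, and Daon and Stadler \cite{DS} reduce boundary artifacts of elliptic covariance operators by a pointwise rescaling. In spectral theory, the landscape has been used to count the eigenvalues of the differential operator itself \cite{DFM,BFS}, whereas here it enters as a singular weight. For $d<4$, the standard weighted estimates of Birman and Solomyak \cite{BS} would require $1/u\in L^1$, which never holds. The theory of degenerate elliptic operators, as in \cite{VS}, treats powers of the distance to a regular boundary. Finally, the finiteness of integrals such as \eqref{eq:I} is studied, for other purposes, in \cite{CMMR}.

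\subsection{Main contributions}
The results below need no regularity of $\partial\Omega$ unless it is stated.
\begin{itemize}
\item \emph{An RKHS without boundary conditions.} Every function in the unweighted RKHS vanishes on the boundary. With the exploration measure, $H_G$ contains $H^2(\Omega)$ (Theorem \ref{thm:embed}).
\item \emph{The spectrum on every domain.} We bound the counting function of $\LG$ from both sides with absolute constants. We also prove a non-asymptotic eigenvalue bound and a Weyl law, for which $I<\infty$ is necessary and sufficient (Theorem \ref{thm:spec}).
\item \emph{A gain in the convergence rate.} The two regularizers of \cite{LuOu} attain the minimax rate over $H^2(\Omega)$ exactly when $I<\infty$ (Theorem \ref{thm:minimax}). On smooth domains, unweighted monotone spectral filters miss this rate by a power of $\sigma$ (Theorem \ref{thm:compare}).
\end{itemize}
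To our knowledge, this is the first proof that the exploration measure improves a convergence rate.

\bigskip
Section \ref{sec:rkhs} identifies the adaptive RKHS, Section \ref{sec:spec} treats the spectrum, and Section \ref{sec:rates} derives the small noise rates. Section \ref{sec:ex} examines the condition $I<\infty$ in examples. Limitations and open questions are in Sections \ref{sec:lim} and \ref{sec:concl}.

\section{The adaptive RKHS of a Green kernel}\label{sec:rkhs}

Functions are real-valued. We write $\|\cdot\|$ and $\|\cdot\|_\rho$ for the norms of $L^2=L^2(\Omega)$ and $L^2_\rho$, and we give $H^1_0=H^1_0(\Omega)$ the norm $\|\nabla w\|$. The Dirichlet eigenvalues of $\Omega$ are $E_1\le E_2\le\cdots$, with orthonormal eigenfunctions $e_i$. Singular values are denoted by $s_n$. Constants $C_d$ depend only on $d$, while $c,C$ may depend on $\Omega$. The function $u$ is smooth and positive in $\Omega$, and $\bar u=\sup u$ is finite.

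\subsection{The operator of inversion}

We begin with three properties of $u$. Part (a) consists of known Hardy inequalities \cite{Agmon,ADFJM,BR}, and Part (b) is Caccioppoli's inequality.

\begin{lemma}\label{lem:u}
Let $b=\nabla u/u$.
\begin{itemize}
\item[\rm(a)] If $w\in H^1_0$, then $\|u^{-1/2}w\|\le\|\nabla w\|$ and $\|bw\|\le2\|\nabla w\|$.
\item[\rm(b)] If $F\in H^1(\Omega)$, then $uF\in H^1_0$ and $\|F\nabla u\|^2\le2\bar u\|F\|^2+4\bar u^2\|\nabla F\|^2$.
\item[\rm(c)] $\int_\Omega u^{-1}=\infty$. In particular, $I<\infty$ implies $d\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
For Part (a), it suffices to take $w\in C_c^\infty(\Omega)$. Expanding $\|\nabla w-\kappa bw\|^2\ge0$ and using $\operatorname{div}b=-u^{-1}-|b|^2$, we get
\[
\kappa\|u^{-1/2}w\|^2+\kappa(1-\kappa)\|bw\|^2\le\|\nabla w\|^2 .
\]
Take $\kappa=1$ and $\kappa=1/2$.

For Part (b), suppose first that $F$ is bounded. Approximating $u$ in $H^1$ and almost everywhere by uniformly bounded test functions shows that $uF,uF^2\in H^1_0$. Testing $-\Delta u=1$ with $uF^2$ gives
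\[
\|F\nabla u\|^2=\int uF^2-2\int uF\,\nabla u\cdot\nabla F
\le\bar u\|F\|^2+\tfrac12\|F\nabla u\|^2+2\bar u^2\|\nabla F\|^2 .
\]
Both claims extend to all $F$, since bounded functions are dense in $H^1(\Omega)$.

For Part (c), let $w_t=\min(u/t,1)\in H^1_0$. Then $\|\nabla w_t\|^2=t^{-1}\int w_t\le|\Omega|/t$. The $L^1$ Poincar\'e inequality yields
\[
\int w_t\le C\int|\nabla w_t|\le C\big(|\{u<t\}|/t\big)^{1/2}\le C\Big(\int_{\{u<t\}}u^{-1}\Big)^{1/2}.
\]
As $t\to0$, the left side tends to $|\Omega|$. The right side would tend to zero if $u^{-1}$ were integrable.
\end{proof}

\begin{proposition}\label{prop:basic}
The operator $X=u^{-1/2}L_K$ is compact on $L^2$. The operator $\LG$ is compact and injective, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
\begin{equation}\label{eq:sqrt}
\lambda_n=Z\,s_n(X)^2,\qquad Z\bar u^{-1}E_n^{-2}\le\lambda_n\le ZE_n^{-1}.
\end{equation}
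Moreover,
\begin{equation}\label{eq:HG}
H_G=\{\phi:\ u\phi\in H^1_0,\ \Delta(u\phi)\in L^2\},\qquad\|\phi\|_{H_G}=Z^{-1}\|\Delta(u\phi)\|.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:u}(a),
\[
\bar u^{-1}\|L_Kg\|^2\le\|Xg\|^2\le\|\nabla L_Kg\|^2=\langle L_Kg,g\rangle .
\]
So $X$ is compact, and $\bar u^{-1}E_n^{-2}\le s_n(X)^2\le E_n^{-1}$ by the min-max principle.

Define $B:L^2\to L^2_\rho$ by $Bg=Zu^{-1}L_Kg$, so that $\|Bg\|_\rho^2=Z\|Xg\|^2$. Since $K$ is symmetric and nonnegative, Fubini's theorem shows that $B^*$ is the integral operator $L_K$ on $L^2_\rho$. Thus $\LG=BB^*$, which gives \eqref{eq:sqrt}. The range of $B$ contains $C_c^\infty(\Omega)$, so $\LG$ is injective. Since $B$ is injective too, the polar decomposition gives $H_G=\Ran B$ and $\|Bg\|_{H_G}=\|g\|$. This is \eqref{eq:HG}.
\end{proof}

The function space of identifiability is therefore all of $L^2_\rho$. The unweighted normal operator has eigenvalues $E_n^{-2}$, so by \eqref{eq:sqrt} the weight can at most halve the decay exponent. Point evaluations are continuous on $H_G$ when $d\le3$; we keep the name RKHS in all dimensions.

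\subsection{Removal of the boundary condition}

Without the weight, the same construction gives the space $\Ran L_K\subset H^1_0$. It excludes every source with nonzero boundary values, however smooth.

\begin{theorem}[Smooth functions lie in the adaptive RKHS]\label{thm:embed}
For every bounded open set $\Omega$ we have $H^2(\Omega)\subset H_G$, and
\[
Z\|\phi\|_{H_G}\le\|\phi\|+2\sqrt{2\bar u}\,\|\nabla\phi\|+(4+\sqrt d)\,\bar u\,\|\nabla^2\phi\| .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:u}(b) gives $u\phi\in H^1_0$. In the sense of distributions,
\[
\Delta(u\phi)=-\phi+2\nabla u\cdot\nabla\phi+u\Delta\phi .
\]
The same lemma with $F=\partial_i\phi$, summed over $i$, bounds $\|\nabla u\cdot\nabla\phi\|^2$ by $2\bar u\|\nabla\phi\|^2+4\bar u^2\|\nabla^2\phi\|^2$. Now apply \eqref{eq:HG}.
\end{proof}

\begin{remark}[Other weights]
It is not enough that the weight vanishes at the boundary. A density $p$ produces the space $p^{-1}\Ran L_K$, which contains the constants only if $p\in\Ran L_K$. On a smooth domain, among the powers $p\propto u^\beta$ with $0\le\beta\le3/2$, this holds only for $\beta=1$. Indeed $1\notin H^1_0$, and for the other exponents $\Delta u^\beta=\beta(\beta-1)u^{\beta-2}|\nabla u|^2-\beta u^{\beta-1}$ is not square integrable.
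\end{remark}

\section{The spectrum of the operator of inversion}\label{sec:spec}

A larger RKHS admits more noise, and the eigenvalues $\lambda_n$ measure how much. We describe them through the level shells of the exploration density,
\[
S_j=\{x\in\Omega:\ 4^{j-1}<u(x)<4^{j+1}\},\qquad j\in\mathbb Z .
\]
Let $D(S,E)$ be the number of Dirichlet eigenvalues of an open set $S$ that are smaller than $E$. Put
\[
N(\varepsilon)=\#\{n:\lambda_n>Z\varepsilon^2\},\qquad\Sigma(\varepsilon)=\sum_jD\big(S_j,\,2^{-j}/\varepsilon\big),
\]
and let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball.

\begin{theorem}[Spectrum under the exploration measure]\label{thm:spec}
The following hold for every bounded open set $\Omega\subset\R^d$.
\begin{itemize}
\item[\rm(a)] $\frac12\Sigma(14\varepsilon)\le N(\varepsilon)\le\Sigma(\varepsilon/19)$ for all $\varepsilon>0$.
\item[\rm(b)] $\lambda_n\le C_d\,Z\,(I/n)^{4/d}$ for all $n\ge1$.
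\item[\rm(c)] $\lim_{n\to\infty}n^{4/d}\lambda_n=Z(c_dI)^{4/d}$, whether $I$ is finite or infinite.
\end{itemize}
\end{theorem}

\begin{remark}[A bound that fails for general weights]
Part (b) has the form of a Cwikel--Lieb--Rozenblum bound for a fourth-order operator. When $d\le3$, it is false if $1/u$ is replaced by an arbitrary function $W\ge0$. For example, let $W=h^{-d}$ on a ball of radius $h$ about a fixed interior point, and $W=0$ elsewhere. Then $\int W^{d/4}\to0$ as $h\to0$, while $\|W^{1/2}L_K\|$ stays bounded below.
\end{remark}

The proof rests on two lemmas. For an open set $O\subset\Omega$, let $J_O:H^1_0(O)\to L^2(u^{-1/2}dx)$ be the embedding. It is compact, because $\int w^2u^{-1/2}\le\|w\|\,\|\nabla w\|$ by Lemma \ref{lem:u}(a). Write $\tau_n(O)=s_n(J_O)^2$, $J=J_\Omega$ and $\tau_n=\tau_n(\Omega)$.

The first lemma reduces our fourth-order problem to the second-order problem for $\tau_n$. It uses conjugation by a weight, in the manner of Agmon \cite{Agmon}.

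\begin{lemma}\label{lem:twist}
Let $\mathcal U:L^2(u^{-1/2}dx)\to L^2$ be the unitary map $\mathcal Ug=u^{-1/4}g$. There is an invertible operator $A$ on $H^1_0$ with $\|A^{-1}\|\le4/3$ and $\mathcal U^{-1}X\mathcal U=JA^{-1}J^*$. Moreover,
\[
\tfrac17\tau_n\le s_n(X)\le\tfrac43\tau_n\qquad\text{for all }n .
\]
\end{lemma}

\begin{proof}
Define $A$ by
\[
\langle Aw,z\rangle_{H^1_0}=\int\big(\nabla w+\tfrac14bw\big)\cdot\big(\nabla z-\tfrac14bz\big)=\int\nabla(u^{1/4}w)\cdot\nabla(u^{-1/4}z).
\]
Lemma \ref{lem:u}(a) gives $\|A\|\le9/4$ and
\begin{equation}\label{eq:coer}
\langle Aw,w\rangle_{H^1_0}=\|\nabla w\|^2-\tfrac1{16}\|bw\|^2\ge\tfrac34\|\nabla w\|^2 .
\end{equation}
By the Lax--Milgram theorem, $A$ is invertible with $\|A^{-1}\|\le4/3$.

Let $g\in L^2(u^{-1/2}dx)$ and $w=A^{-1}J^*g$. Multiplication by $u^{1/4}$ preserves $C_c^\infty(\Omega)$ and is bounded in the $H^1_0$ norm, again by Lemma \ref{lem:u}(a). So $f=u^{1/4}w\in H^1_0$. Taking $z=u^{1/4}\zeta$ with $\zeta\in C_c^\infty(\Omega)$ gives $\int\nabla f\cdot\nabla\zeta=\int(\mathcal Ug)\zeta$. Hence $f=L_K\mathcal Ug$ and $X\mathcal Ug=\mathcal Uw$. This proves the factorization.

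Write $|\cdot|$ for the norm of $L^2(u^{-1/2}dx)$. By \eqref{eq:coer},
\begin{equation}\label{eq:key}
\tfrac34\|\nabla w\|^2\le\langle J^*g,w\rangle_{H^1_0}\le|g|\,|w| .
\end{equation}
Under $n-1$ linear conditions on $g$ we have $|w|^2\le\tau_n\|\nabla w\|^2$, and then \eqref{eq:key} gives $|w|\le\frac43\tau_n|g|$. On the span of the first $n$ eigenvectors of $JJ^*$ we have
\[
\tau_n|g|^2\le\|J^*g\|_{H^1_0}^2\le(9/4)^2\|\nabla w\|^2,
\]
and then \eqref{eq:key} gives $|w|\ge\frac4{27}\tau_n|g|\ge\frac17\tau_n|g|$. The min-max principle finishes the proof.
\end{proof}

The second lemma decouples the shells by the IMS localization formula \cite{CFKS}.

\begin{lemma}\label{lem:shell}
For all $\tau>0$,
\[
\tfrac12\Sigma(2\tau)\le\#\{n:\tau_n>\tau\}\le\Sigma(\tau/14).
\]
For every open $O\subset\Omega$, we have $\tau_n(O)\le C_d\big(n^{-1}\int_Ou^{-d/4}\big)^{2/d}$.
\end{lemma}

\begin{proof}
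Note that $2^{-j-1}<u^{-1/2}<2^{1-j}$ on $S_j$. Set $\chi_j=\cos\big(\frac\pi2(\log_4u-j)\big)$ on $S_j$ and $\chi_j=0$ elsewhere. These functions are locally Lipschitz in $\Omega$, and
\[
\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2=\Big(\frac{\pi}{2\ln4}\Big)^2|b|^2\le\tfrac32|b|^2\quad\text{a.e.}
\]
For $w\in C_c^\infty(O)$ we have $\chi_jw\in H^1_0(S_j\cap O)$ and, by Lemma \ref{lem:u}(a),
\[
\sum_j\|\nabla(\chi_jw)\|^2=\|\nabla w\|^2+\sum_j\|w\nabla\chi_j\|^2\le7\|\nabla w\|^2 .
\]
The membership and the bound extend to $w\in H^1_0(O)$ by density.

Require each $\chi_jw$ to be orthogonal to the Dirichlet eigenfunctions of $S_j\cap O$ with eigenvalue below $14\cdot2^{-j}/\tau$. Then
\[
\int w^2u^{-1/2}\le\sum_j2^{1-j}\|\chi_jw\|^2\le\frac\tau7\sum_j\|\nabla(\chi_jw)\|^2\le\tau\|\nabla w\|^2 .
\]
Counting the conditions gives
\begin{equation}\label{eq:count}
\#\{n:\tau_n(O)>\tau\}\le\sum_jD\big(S_j\cap O,\,14\cdot2^{-j}/\tau\big).
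\end{equation}
For $O=\Omega$ this is the claimed upper bound. The Dirichlet heat kernel is dominated by the free one, so $D(S,E)\le e\,(E/4\pi)^{d/2}|S|$. Each point lies in at most two shells. Hence the right side of \eqref{eq:count} is at most $C_d\tau^{-d/2}\int_Ou^{-d/4}$, which gives the bound on $\tau_n(O)$.

For the lower bound, fix the parity of $j$, so that the shells are disjoint. Take the eigenfunctions of these $S_j$ with eigenvalue below $2^{-j-1}/\tau$, extended by zero. Every nonzero $w$ in their span satisfies $\int w^2u^{-1/2}>\tau\|\nabla w\|^2$. For one of the two parities, the span has dimension at least $\frac12\Sigma(2\tau)$.
\end{proof}

We also use the following theorem of Birman and Solomyak \cite{BS2}; see also \cite{Ponge}. If $P\ge0$ is a classical pseudodifferential operator of order $-4$ on $\R^d$, with compactly supported kernel and principal symbol $a(x)^2|\xi|^{-4}$, then
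\begin{equation}\label{eq:BS}
\lim_{n\to\infty}n^{4/d}s_n(P)=\Big(c_d\int|a|^{d/2}\Big)^{4/d}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
\textbf{Parts (a) and (b).} By \eqref{eq:sqrt} and Lemma \ref{lem:twist},
\[
\#\{n:\tau_n>7\varepsilon\}\le N(\varepsilon)\le\#\{n:\tau_n>3\varepsilon/4\},\qquad\lambda_n\le\tfrac{16}9Z\tau_n^2 .
\]
Apply Lemma \ref{lem:shell}, noting that $3/56>1/19$.

\textbf{Part (c).} Let $F\subset\Omega$ be compact. Choose $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $F$, and put $a=\eta u^{-1/2}$. Then $(\eta X)(\eta X)^*=aL_K^2a$. The kernel of $L_K^2$ differs from the fundamental solution of $\Delta^2$ by a distribution on $\Omega\times\Omega$ that is annihilated by $\Delta_x^2+\Delta_y^2$. This operator is elliptic, so the difference is smooth. Thus \eqref{eq:BS} applies, and
\begin{equation}\label{eq:inner}
\lim_{n\to\infty} n^{2/d}s_n(\eta X)=\Big(c_d\int\eta^{d/2}u^{-d/4}\Big)^{2/d}.
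\end{equation}
Since $s_n(X)\ge s_n(\eta X)$, letting $F$ exhaust $\Omega$ gives $\liminf n^{2/d}s_n(X)\ge(c_dI)^{2/d}$. This settles the case $I=\infty$.

Let $I<\infty$, $\theta=1-\eta$ and $O=\Omega\setminus F$. For $w\in H^1_0$ we have $\theta w\in H^1_0(O)$. On a subspace of some finite codimension $n_0$,
\[
\|\nabla(\theta w)\|\le\|\nabla w\|+\|\nabla\theta\|_\infty\|w\|\le2\|\nabla w\| .
\]
So $s_{n+n_0}(\theta J)\le2\tau_n(O)^{1/2}$. The factorization in Lemma \ref{lem:twist} gives $s_{2n-1}(\theta X)\le\frac43s_n(\theta J)\,s_n(J)$. By Lemma \ref{lem:shell},
\begin{equation}\label{eq:outer}
\limsup_{n\to\infty} n^{2/d}s_n(\theta X)\le C_d\Big(I\int_Ou^{-d/4}\Big)^{1/d}.
\end{equation}
Combine \eqref{eq:inner} and \eqref{eq:outer} with the inequality $s_{m+n-1}(X)\le s_m(\eta X)+s_n(\theta X)$. For each $\kappa\in(0,1)$ we obtain
\[
\limsup_{n\to\infty} n^{2/d}s_n(X)\le(1-\kappa)^{-2/d}(c_dI)^{2/d}+C_d\,\kappa^{-2/d}\Big(I\int_Ou^{-d/4}\Big)^{1/d}.
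\]
Let $F$ exhaust $\Omega$, then let $\kappa\to0$, and recall that $\lambda_n=Zs_n(X)^2$.
\end{proof}

\section{Convergence rates in the small noise limit}\label{sec:rates}

We can now compare weighted and unweighted estimators on a class of functions that does not depend on either eigenbasis:
\[
\calF=\{\phi:\|\phi\|_{H^2(\Omega)}\le1\}.
\]
Let $\psi_i$ be the orthonormal eigenfunctions of $\LG$ and write $\phi=\sum_ic_i\psi_i$. The two estimators of \cite{LuOu} are
\[
\widehat\phi^{\,k}_\alpha=\sum_iq(\lambda_i)\big(c_i+\sigma\lambda_i^{-1/2}\xi_i\big)\psi_i,\qquad q(x)=\frac{x^k}{x^k+\alpha^k},
\]
with independent standard Gaussian variables $\xi_i$. The case $k=1$ corresponds to the penalty $\alpha\|\phi\|_\rho^2$, and $k=2$ to the penalty $\alpha^2\|\phi\|_{H_G}^2$. The mean-square error, which may be infinite, is
\begin{equation}\label{eq:mse}
\E\|\widehat\phi^{\,k}_\alpha-\phi\|_\rho^2=\|\phi-q(\LG)\phi\|_\rho^2+\sigma^2V(\alpha),\qquad V(\alpha)=\sum_i\frac{q(\lambda_i)^2}{\lambda_i}.
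\end{equation}

An \emph{unweighted monotone filter} is an estimator
\[
\widetilde\phi=\sum_iq_iE_i\langle y,e_i\rangle e_i,\qquad1\ge q_1\ge q_2\ge\cdots\ge0 .
\]
The numbers $q_i$ are deterministic, but they may depend on $\sigma$ and on the true $\phi$. This class includes ordinary Tikhonov regularization, the adaptive RKHS regularizer built on Lebesgue measure, truncated SVD and Landweber iteration with step at most $E_1^2$, each with an oracle parameter.

\begin{theorem}[Criterion for minimax optimality]\label{thm:minimax}
Let $\Omega$ be any bounded open set, $k\in\{1,2\}$, and $\alpha_\sigma=\sigma^{8/(8+d)}$. The following hold as $\sigma\to0$.
\begin{itemize}
\item[\rm(a)] Every estimator $\widehat\phi$ satisfies $\sup_{\calF}\E\|\widehat\phi-\phi\|_\rho^2\ge c\,\alpha_\sigma$.
\item[\rm(b)] If $I<\infty$, then $\sup_{\calF}\E\|\widehat\phi^{\,k}_{\alpha_\sigma}-\phi\|_\rho^2\le C\alpha_\sigma$.
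\item[\rm(c)] Conversely, if $\inf_{\alpha>0}\sup_{\calF}\E\|\widehat\phi^{\,k}_\alpha-\phi\|_\rho^2=O(\alpha_\sigma)$, then $I<\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}[Weighted versus unweighted regularization]\label{thm:compare}
Let $\Omega$ have a smooth boundary, let $d\le3$, and let $\sigma$ be small.
\begin{itemize}
\item[\rm(a)] The RKHS estimator $\widehat\phi=\widehat\phi^{\,2}_{\alpha_\sigma}$ satisfies, uniformly over $\phi\in\calF$,
\[
\E\|\widehat\phi-\phi\|_\rho^2\le C\sigma^{\frac8{8+d}},\qquad\E\|\widehat\phi-\phi\|^2\le C\sigma^{\frac{16}{24+3d}} .
\]
\item[\rm(b)] For each $\phi\in\calF\setminus H^1_0$ there is $c>0$ such that every unweighted monotone filter satisfies
\[
\E\|\widetilde\phi-\phi\|_\rho^2\ge c\,\sigma^{\frac4{6+d}},\qquad\E\|\widetilde\phi-\phi\|^2\ge c\,\sigma^{\frac2{5+d}} .
\]
\end{itemize}
\end{theorem}

\begin{remark}[The gain is present in both norms]
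The table lists the exponents of $\sigma$ in Theorem \ref{thm:compare}. Larger exponents mean faster convergence.
\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{error in $L^2_\rho$}&\multicolumn{2}{c}{error in $L^2$}\\
$d$&adaptive RKHS&unweighted&adaptive RKHS&unweighted\\
\midrule
1&$8/9$&$\le4/7$&$\ge16/27$&$\le1/3$\\
2&$4/5$&$\le1/2$&$\ge8/15$&$\le2/7$\\
3&$8/11$&$\le4/9$&$\ge16/33$&$\le1/4$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

We first collect the boundary estimates needed for Theorem \ref{thm:compare}. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. On a smooth domain, $u\in C^\infty(\overline\Omega)$, and $\nabla u\ne0$ on $\partial\Omega$ by Hopf's lemma. So $u\asymp\delta$, and $I<\infty$ when $d\le3$.

\begin{lemma}\label{lem:bdry}
Let $\Omega$ be smooth and let $h>0$ be small.
\begin{itemize}
\item[\rm(a)] Every $\psi\in H_G$ satisfies $\|\psi\|^2\le C\big(h^{-1}\|\psi\|_\rho^2+h^2\|\psi\|_{H_G}^2\big)$.
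\item[\rm(b)] If $\phi\in H^1(\Omega)\setminus H^1_0$, then, with constants depending on $\phi$,
\[
\int_{\{h<\delta<2h\}}\phi^2\ge ch,\qquad\sum_{E_i\ge E}\langle\phi,e_i\rangle^2\le CE^{-1/2}\quad\text{for all }E>0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Use normal coordinates $(x',t)$, with $t=\delta$, in a collar of the boundary.

For Part (a), let $f=u\psi\in H^1_0$. Elliptic regularity and \eqref{eq:HG} give $\|f\|_{H^2}\le C\|\psi\|_{H_G}$. We estimate the quotient $f/u$ as in the theory of weighted splines \cite{HRW}. In the collar,
\[
f(x',t)/t=\int_0^1(\partial_tf)(x',rt)\,dr .
\]
The dilation $t\mapsto rt$ has norm at most $Cr^{-1/2}$ on $H^1$ of the collar, and $t/u$ is smooth there. Away from the boundary $1/u$ is smooth. Hence $\|\psi\|_{H^1}\le C\|\psi\|_{H_G}$. Comparing $\psi(x',t)$ with $\psi(x',t+h)$ gives
\[
\int_{\{\delta<h\}}\psi^2\le C\int_{\{h<\delta<2h\}}\psi^2+Ch^2\|\nabla\psi\|^2 .
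\]
Since $\int_{\{\delta>h\}}\psi^2\le Ch^{-1}\|\psi\|_\rho^2$, the claim follows.

For Part (b), the trace integral $t\mapsto\int_{\{\delta=t\}}\phi^2$ is continuous, and it is positive at $t=0$. This gives the first bound. It also shows that $\phi_h=\phi\min(1,\delta/h)\in H^1_0$ satisfies $\|\phi-\phi_h\|^2\le Ch$ and $\|\nabla\phi_h\|^2\le C/h$. So the spectral tail is at most $Ch+C/(hE)$. Take $h=E^{-1/2}$ for large $E$; for bounded $E$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Fix a ball whose closure lies in $\Omega$, and a nonzero test function $\zeta$ on the unit ball. For small $h$, the fixed ball contains $M\asymp h^{-d}$ disjoint balls $B(x_l,h)$. Let
\[
\phi_l(x)=\kappa h^2(\Delta\zeta)\big((x-x_l)/h\big),\qquad\text{so that}\qquad L_K\phi_l(x)=-\kappa h^4\zeta\big((x-x_l)/h\big).
\]
For a small $\kappa>0$ independent of $h$, all sums $\sum_l\pm\phi_l$ lie in $\calF$. Also
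\begin{equation}\label{eq:bumps}
\|\phi_l\|_\rho^2\asymp h^{4+d},\qquad\|L_K\phi_l\|^2\asymp h^{8+d}.
\end{equation}

\textbf{Part (a).} Take $h^{8+d}=\sigma^2$. Two sign patterns that differ only at $l$ give laws of the data with Kullback--Leibler divergence $2\|L_K\phi_l\|^2/\sigma^2\le C$. Assouad's lemma \cite[Theorem 2.12]{Tsy} then says that any estimator of the signs makes at least $cM$ errors in expectation, for some pattern. The $\phi_l$ have disjoint supports, so the maximal risk is at least $cMh^{4+d}\asymp h^4=\alpha_\sigma$.

\textbf{Part (b).} For both values of $k$,
\begin{equation}\label{eq:q}
(1-q(x))^2\le\alpha/x,\qquad q(x)^2/x\le\min(\alpha^{-1},x\alpha^{-2}).
\end{equation}
So the bias term in \eqref{eq:mse} is at most $\alpha\|\phi\|_{H_G}^2$, which is at most $C\alpha$ by Theorem \ref{thm:embed}. Theorem \ref{thm:spec}(b) gives $\lambda_i\le Ci^{-4/d}$, and $d\le3$ by Lemma \ref{lem:u}(c). Splitting the sum at $i=\alpha^{-d/4}$, we get for $\alpha\le1$
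\begin{equation}\label{eq:var}
V(\alpha)\le\sum_i\min(\alpha^{-1},\lambda_i\alpha^{-2})\le C\alpha^{-1-d/4}.
\end{equation}
The claim follows because $\sigma^2=\alpha_\sigma^{2+d/4}$.

\textbf{Part (c).} Let $\phi=\sum_l\phi_l$. By \eqref{eq:bumps} and \eqref{eq:q},
\[
\|\phi\|_\rho^2\ge ch^4,\qquad\|q(\LG)\phi\|_\rho^2\le\alpha^{-1}\|L_K\phi\|^2\le Ch^8/\alpha .
\]
Choose $h^4$ to be a small multiple of $\min(\alpha,1)$. Then the bias term in \eqref{eq:mse} is at least $c\min(\alpha,1)$.

The hypothesis therefore provides, for each small $\sigma$, a parameter $\alpha\le C_1\alpha_\sigma$ with $V(\alpha)\le C\alpha_\sigma^{-1-d/4}$. Since $V$ is nonincreasing, $V(t)\le Ct^{-1-d/4}$ for all small $t$. Each eigenvalue in $[t,2t)$ contributes at least $1/(8t)$ to $V(t)$, so there are at most $Ct^{-d/4}$ of them. Summing over dyadic intervals gives $\lambda_n=O(n^{-4/d})$. By Theorem \ref{thm:spec}(c), $I<\infty$.
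\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
\textbf{Part (a).} The first bound is Theorem \ref{thm:minimax}(b). Let $\alpha=\alpha_\sigma$. For $k=2$ we have $q(x)/x\le\min(\alpha^{-1},x\alpha^{-2})$. So by \eqref{eq:var},
\[
\E\|\widehat\phi-\phi\|_{H_G}^2\le\|\phi\|_{H_G}^2+\sigma^2\sum_i\frac{q(\lambda_i)^2}{\lambda_i^2}\le C+C\sigma^2\alpha^{-2-d/4}\le C .
\]
Lemma \ref{lem:bdry}(a) with $h=\alpha^{1/3}$ now gives $\E\|\widehat\phi-\phi\|^2\le C\alpha^{2/3}$.

\textbf{Part (b).} We treat both norms at once by writing $|f|_\beta^2=\int u^\beta f^2$ with $\beta\in\{0,1\}$. Let $m=\sum_iq_i\langle\phi,e_i\rangle e_i$ be the mean of $\widetilde\phi$. Then
\[
\E|\widetilde\phi-\phi|_\beta^2=|\phi-m|_\beta^2+\sigma^2v,\qquad v=\sum_iq_i^2E_i^2|e_i|_\beta^2,
\]
and we may assume $v<\infty$.

The Dirichlet heat kernel satisfies $(4\pi t)^{d/2}p_t(x,x)\le1$, and this quantity tends to $1$ as $t\to0$ at every $x\in\Omega$. Dominated convergence and Karamata's Tauberian theorem give the local Weyl law
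\[
\sum_{E_i\le E}|e_i|_\beta^2\sim c_dE^{d/2}\int u^\beta .
\]
Keep only the terms of $v$ with $E_n/4<E_i\le E_n/2$, for which $q_i\ge q_n$. This gives $v\ge c_0q_n^2E_n^{2+d/2}$ for large $n$. For the finitely many other $n$, the term $i=n$ gives the same bound after decreasing $c_0$.

Define $R\ge1$ by $R^{2+d/2}=\max(1,v/c_0)$. Then $q_n\le\min(1,R/E_n)$. Summing over dyadic ranges of $E_i$ and using Lemma \ref{lem:bdry}(b), we find that $m\in H^1_0$ and
\[
\|\nabla m\|^2\le\sum_i\min(E_i,R^2/E_i)\,\langle\phi,e_i\rangle^2\le CR^{1/2}.
\]
Since $m$ vanishes on the boundary, $\int_{\{\delta<2h\}}m^2\le Ch^2\|\nabla m\|^2\le Ch^2R^{1/2}$. Take $h=c_1R^{-1/2}$ with $c_1$ small. Then Lemma \ref{lem:bdry}(b) yields $\int_{\{h<\delta<2h\}}(\phi-m)^2\ge ch$. As $u\asymp h$ on this layer,
\[
|\phi-m|_\beta^2\ge cR^{-(1+\beta)/2}.
\]
If $R=1$, the error is bounded below by a constant. Otherwise $v=c_0R^{2+d/2}$, and the error is at least
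\[
c\big(R^{-(1+\beta)/2}+\sigma^2R^{2+d/2}\big)\ge c\,\sigma^{2(1+\beta)/(5+\beta+d)} .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{An interval.} Let $\Omega=(0,1)$, so that $K$ is continuous, as required in \cite{LuOu}. Then $u=s(1-s)/2$ and $Z=1/12$. Also $I=2^{1/4}\mathrm B(\frac34,\frac34)$, where $\mathrm B$ is the beta function. Theorem \ref{thm:spec}(c) gives
\[
\lambda_n\sim\tfrac16\mathrm B(\tfrac34,\tfrac34)^4\,(\pi n)^{-4}\approx1.37\,(\pi n)^{-4}.
\]
The unweighted eigenvalues are $(\pi n)^{-4}$. So the two spectra differ only by a constant factor, although the convergence rates differ by a power of $\sigma$.

\subsection{Planar domains of finite boundary length}

In the plane, the general bound $u\ge\delta^2/4$ only gives $I\le2\int\delta^{-1}$, which diverges even for a disc. The next result covers corners and cusps alike.

\begin{proposition}\label{prop:plane}
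Let $\Omega\subset\R^2$ be bounded by a Jordan curve of finite length $\ell$. Then $I\le C\ell$ with an absolute constant $C$. Hence $\lambda_n\le C'Z\ell^2n^{-2}$ with $C'$ absolute, and both regularizers attain the minimax rate $\sigma^{4/5}$ over $\calF$.
\end{proposition}

\begin{proof}
Let $f$ map the unit disc $\mathbb D$ conformally onto $\Omega$, and put $U=u\circ f$. By conformal invariance, $U(z)=\int_{\mathbb D}K_{\mathbb D}(z,w)|f'(w)|^2dw$, where
\[
K_{\mathbb D}(z,w)=\frac1{4\pi}\log\Big|\frac{1-\bar zw}{z-w}\Big|^2\ge\frac{(1-|z|^2)(1-|w|^2)}{4\pi|1-\bar zw|^2}.
\]
Let $z=re^{i\vartheta}$ and $0\le r'\le r<1$. On the disc $|w-r'e^{i\vartheta}|<(1-r')/2$ we have $|1-\bar zw|\le\frac52(1-r')$ and $1-|w|^2\ge(1-r')/2$. Integrating over this disc and using that $|f'|^2$ is subharmonic, we obtain
\begin{equation}\label{eq:radial}
U(re^{i\vartheta})\ge\tfrac1{200}(1-r)(1-r')\,|f'(r'e^{i\vartheta})|^2 .
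\end{equation}

Fix $\vartheta$, and for $j\in\mathbb Z$ let $T_j=\{r\in[0,1):2^j\le|f'(re^{i\vartheta})|<2^{j+1}\}$. If $T_j$ is nonempty, apply \eqref{eq:radial} with $r'=\inf T_j$:
\[
\int_{T_j}|f'|^2U^{-1/2}dr\le\frac{4^{j+1}\sqrt{200}}{2^j\sqrt{1-r'}}\int_{r'}^1\frac{dr}{\sqrt{1-r}}=8\sqrt{200}\cdot2^j .
\]
Summing over these $j$ and integrating in $\vartheta$ gives
\[
I=\int_{\mathbb D}|f'|^2U^{-1/2}\le16\sqrt{200}\int_0^{2\pi}\sup_{r<1}|f'(re^{i\vartheta})|\,d\vartheta .
\]
Since the boundary is rectifiable, $f'$ lies in the Hardy class of exponent one, and $\int|f'(e^{i\vartheta})|\,d\vartheta=\ell$ \cite[Chapter 3]{Duren}. By the Hardy--Littlewood maximal theorem for this class \cite[Theorem 1.9]{Duren}, the last integral is at most $C\ell$. The remaining claims follow from Theorems \ref{thm:spec} and \ref{thm:minimax}.
\end{proof}

\subsection{Domains on which the decay exponent changes}

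\begin{proposition}\label{prop:change}
\begin{itemize}
\item[\rm(a)] Let $\Omega$ be smooth. Then $\lambda_n\asymp n^{-1}\log n$ if $d=4$, and $\lambda_n\asymp n^{-3/(d-1)}$ if $d\ge5$.
\item[\rm(b)] Let $d\le3$ and $2/d<\gamma<4/d$. Then $\lambda_n\asymp n^{-\gamma}$ for some bounded open set.
\end{itemize}
\end{proposition}

\begin{proof}
For Part (a), let $r=4^j$ be small. Then $|S_j|\le Cr$ and $|b|\ge c/r$ on $S_j$. So $D(S_j,E)\le CrE^{d/2}$, and $D(S_j,E)=0$ for $E\le cr^{-2}$ by Lemma \ref{lem:u}(a). The shell contains the $cr$-neighborhood of the surface $\{u=r\}$. Packing this neighborhood with cubes of side $CE^{-1/2}$ gives $D(S_j,E)\ge crE^{d/2}$ for $E\ge C'r^{-2}$. The finitely many remaining nonempty shells contribute $O(\varepsilon^{-d/2})$ to $\Sigma(\varepsilon)$. With $E=r^{-1/2}/\varepsilon$, Theorem \ref{thm:spec}(a) gives
\[
N(\varepsilon)\asymp\varepsilon^{-d/2}\sum_{j:\ \varepsilon^{2/3}\le4^j\le1}4^{j(1-d/4)} .
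\]
This is of order $\varepsilon^{-2}\log(1/\varepsilon)$ for $d=4$, and of order $\varepsilon^{-2(d-1)/3}$ for $d\ge5$.

For Part (b), let $\Omega$ be a union of disjoint balls of radii $r_l=l^{-\gamma/2}$, $l\ge1$. They fit in a bounded set because $\sum r_l^d<\infty$. By scaling, $X$ is unitarily equivalent to $\bigoplus_lr_lX_1$, where $X_1$ is the operator for the unit ball. Theorem \ref{thm:spec}(b) gives $s_n(X_1)\le Cn^{-2/d}$. Hence
\[
\#\{l:r_l>C\varepsilon\}\le N(\varepsilon)\le C\sum_{l:\,r_l>c\varepsilon}(r_l/\varepsilon)^{d/2},
\]
and both sides are of order $\varepsilon^{-2/\gamma}$.
\end{proof}

Since $E_n\asymp n^{2/d}$, Part (b) shows that every exponent strictly between the two bounds in \eqref{eq:sqrt} occurs when $d\le3$. The transition in Part (a), from the interior to the boundary, is of the kind known for degenerate elliptic operators \cite{VS}.

\section{Discussions and limitations}\label{sec:lim}

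\paragraph{The weight and the penalty.} The criterion in Theorem \ref{thm:minimax} is the same for the $L^2_\rho$ and $H_G$ penalties. Over $\calF$, the gain in rate therefore comes from the exploration measure. A user who knows the structure of the problem could also avoid the boundary condition by choosing an $H^2$ penalty. The exploration measure achieves this from the column integrals of $K$ alone. We do not claim that the unweighted exponent $16/(24+3d)$ in Theorem \ref{thm:compare}(a) is optimal.

\paragraph{Scope.} We have treated the Dirichlet Laplacian with continuous observations and deterministic hyper-parameters. Discrete meshes and data-driven rules such as the L-curve are not covered, and we report no numerical experiments. For any nonnegative kernel, the exploration density is the image of a constant under the transposed operator, so the constants lie in $H_G$. Our spectral estimates, however, use the equation $-\Delta u=1$ and do not extend to arbitrary kernels by the same proof.

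\section{Conclusion and future work}\label{sec:concl}

For the inverse source problem, the exploration measure is the normalized torsion function. It enlarges the adaptive RKHS to include $H^2(\Omega)$ on every bounded open set. The enlargement leaves the order of the spectrum unchanged exactly when $\int_\Omega u^{-d/4}$ is finite, and exactly then the regularized estimators attain the minimax rate over $H^2(\Omega)$.

Two questions remain. The first is whether another weight computed from $K$ gives the minimax rate when $d\ge4$. The second is whether a similar criterion holds for nonlocal kernels, such as the Green function of the fractional Laplacian.

\end{document}
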